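\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\w}{\mathbf{w}}
\newcommand{\dw}{\Delta\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\begin{document}

\title{A Short Proof and a Correction of the Risk Gap Bound for Federated Fine-Tuning in Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated fine-tuning lets edge devices adapt a foundation model by training low-rank adaptation (LoRA) modules over wireless links. Wang \emph{et al.} stated an upper bound on the inference risk gap when the devices switch among several modules. Their statement does not restrict the convergence rates in the bound, and in that generality it is false. We give an elementary proof of a corrected statement. First, the bound is proved with its original constants whenever the rates are at most one and have a nonnegative sum. The proof treats a single round and a single channel realization, and it yields a stronger inequality. Second, scalar quadratic examples show that neither condition can be dropped, and that the threshold on the sum is exact. Finally, a replacement bound is proved that needs no condition on the rates.
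\end{abstract}

\section{Introduction}
Foundation models can be adapted at the network edge by freezing the pre-trained parameters and training small low-rank adaptation (LoRA) modules \cite{lora}. In the scheme of Wang \emph{et al.} \cite{source}, a base station maintains several modules. Each device subscribes to some of them in each round, and the gradients that survive the uplink are averaged. The main result, \cite[Theorem~1]{source}, bounds the resulting inference risk gap in terms of convergence rates $A_n^t$, one for each module $n$ and round $t$.

Earlier analyses regard such an update as gradient descent with an error. In \cite{FS}, a descent inequality is combined with a growth condition on the sample gradients to control the error of subsampling. In \cite{Chen}, this method is applied to user selection and packet loss. In \cite{source}, it is extended to model switching. That derivation uses two Taylor expansions, an error moment estimate attributed to \cite{Chen}, estimates of pairwise gradient differences, the Polyak--{\L}ojasiewicz inequality, a lemma on stochastic gradient descent from \cite{RSS}, and a recursion over the rounds. We know of no other derivation of the bound.

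However, the aggregation error need not be analyzed at all. A nonnegative rate forces the growth condition to be a uniform gradient bound, and then two known facts suffice. Bounded gradients give bounded steps, as used in \cite{HRS}. Together with strong convexity they also give a bounded optimality gap, as noted in \cite[Sec.~1]{Nguyen}. This observation leads to the following results.
\begin{itemize}
\item \textit{First}, the bound of \cite{source} is proved in a few lines, with unchanged constants, on a range that includes all rates in $[0,1]$. No outside lemma is invoked.
\item \textit{Second}, the unrestricted statement is refuted. We therefore do not prove \cite[Theorem~1]{source} exactly as worded: we add two conditions on the rates and show that neither can be omitted.
\item \textit{Finally}, a different bound is proved for all values of the constants, which covers the excluded cases.
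\end{itemize}

\section{System Model of Federated Fine-tuning}
We use the model of \cite{source}. A base station serves $K$ user equipments (UEs) and holds a foundation model $\w_0\in\mathbb{R}^d$ and $N$ modules $\dw_n^t\in\mathbb{R}^d$, $t=0,1,\ldots$. Let $l(\w;\mathbf{x},\mathbf{y})$ be the risk on one sample, and let $F_k(\w;\mathcal{D})$ be its mean over a data set $\mathcal{D}$ of UE $k$. In round $t$, UE $k$ has a fine-tuning set $\mathcal{D}_k^t$ of size $D_k^t$, and
\begin{equation}\label{eq:update}
\dw_n^{t+1}=\dw_n^t-\eta\,
\frac{\sum_{k}D_k^t\beta_{n,k}^t\gamma_{n,k}^t\nabla F_k(\dw_n^t;\mathcal{D}_k^t)}
{\sum_{k}D_k^t\beta_{n,k}^t\gamma_{n,k}^t}.
\end{equation}
Here $\beta_{n,k}^t\in\{0,1\}$ indicates a subscription, and $\gamma_{n,k}^t\in\{0,1\}$ indicates a successful transmission, which has probability $\lambda_{n,k}$. If no gradient arrives, we take the fraction to be zero. Thus the fraction is either zero or a convex combination of sample gradients at $\dw_n^t$. Our upper bounds need nothing more about the channel.

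For inference, module $n$ uses the parameters $\dw_n^{t+1}+\w_0$, and the risks of the $N$ modules are averaged. UE $k$ evaluates them on a test set $\mathcal{D}_{k,\mathrm{te}}^t$ of size $D_{k,\mathrm{te}}^t$.

\section{Generalization Performance Analysis}
Fix $t$. Write $F_k(\w)=F_k(\w;\mathcal{D}_{k,\mathrm{te}}^t)$, $\rho_k^t=D_k^t/\sum_jD_j^t$ and $F=\sum_k\rho_k^tF_k$. Let $\w_{k,t}^*$ and $\w^*$ minimize $F_k$ and $F$ over $\mathbb{R}^d$, and put
\begin{equation}
\Gamma(\w)=\sum_{k=1}^K\rho_k^t\,[F_k(\w)-F_k(\w_{k,t}^*)]\ge0 .
\end{equation}
The expected risk gap of \cite{source} is
\begin{equation}
\Phi_t=\frac1N\sum_{n=1}^N\mathbb{E}_{\mathbf h}\,\Gamma(\dw_n^{t+1}+\w_0),
\end{equation}
where the expectation is over the channels of round $t$.

The assumptions of \cite{source} are stated without a domain. We impose them for every sample on an arbitrary convex set $\Omega$ that contains the above minimizers, the iterates up to round $t+1$, and the points $\dw_n^{t+1}+\w_0$.
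\begin{assumption}\label{as1}
As a function of $\w$, the risk $l$ is $\epsilon$-Lipschitz and $\xi$-strongly convex, with $\xi>0$.
\end{assumption}
\begin{assumption}\label{as2}
The risk $l$ is of class $C^2$, and $\xi\mathbf I\preceq\nabla^2l\preceq\epsilon\mathbf I$.
\end{assumption}
\begin{assumption}\label{as3}
For constants $\zeta_1,\zeta_2\ge0$, $\|\nabla l(\w;\mathbf{x},\mathbf{y})\|^2\le\zeta_1+\zeta_2\|\nabla F(\w)\|^2$.
\end{assumption}

The domain matters because no function is both Lipschitz and strongly convex on $\mathbb{R}^d$ \cite{Nguyen}. One may instead apply the word ``Lipschitz'' to $\nabla l$, as in \cite{Chen}, and then $\Omega=\mathbb{R}^d$ is allowed. Theorems~\ref{thm:main}--\ref{thm:all} hold under either reading.

For $\eta=1/\epsilon$, the bound asserted in \cite[Theorem~1]{source} is
\begin{equation}\label{eq:bound}
\begin{aligned}
\Phi_t\le{}&\frac1N\sum_{n=1}^N(1-A_n^t)\,\Gamma(\dw_n^t)\\
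&+L_t+H_t+\frac{\epsilon+2}{4}\|\w_0\|^2 .
\end{aligned}
\end{equation}
With $S_n^t=\sum_k\rho_k^t(1-\lambda_{n,k})(1-\beta_{n,k}^t)\ge0$, its coefficients are
\begin{align}
A_n^t&=\frac{2\xi}{\epsilon}\Big[1-8\zeta_2S_n^t-4\zeta_2K-\frac\epsilon2\Big],\label{eq:A}\\
B_n^t&=\frac{2\zeta_1}{\epsilon}\,[K+2S_n^t],
\end{align}
and its long-term and heterogeneity terms are\footnote{We order the sum over $n$ and the product in $L_t$ as in \cite[Eq.~(8a)]{source}, where the bound is applied. They are interchanged in \cite[Eq.~(6)]{source}. Appendix~B treats that order too.}
\begin{align}
L_t&=\sum_{q=0}^t\sum_{n=1}^NB_n^q\prod_{p=q+1}^t(1-A_n^p),\label{eq:L}\\
H_t&=\frac\epsilon N\Big(\sum_{n=1}^NA_n^t\Big)\sum_{k=1}^K\rho_k^t\sqrt{\frac{4\zeta_1}{\xi^2D_{k,\mathrm{te}}^t}} .
\end{align}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as1}--\ref{as3} hold, with $\eta=1/\epsilon$ and $\sum_nA_n^t\ge0$. For every module $n$ and every channel realization,
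\begin{equation}\label{eq:strong}
\Gamma(\dw_n^{t+1}+\w_0)\le(1-A_n^t)\Gamma(\dw_n^t)+\frac{2\zeta_1}{\epsilon}+\frac{\|\w_0\|^2}{2}.
\end{equation}
If also $A_n^p\le1$ for all $n$ and $1\le p\le t$, then \eqref{eq:bound} holds.
\end{theorem}
\begin{proof}
See Appendix~A.
\end{proof}

Both conditions hold when the factors $1-A_n^p$ lie in $[0,1]$, as the term ``convergence rate'' suggests. The second is automatic if $\epsilon\ge1$ or $\xi\le\epsilon/2$, since $A_n^p\le(2-\epsilon)\xi/\epsilon$.

Under these conditions, \eqref{eq:strong} improves each of the last three terms of \eqref{eq:bound}. It reduces $L_t$ by a factor of at least $NK$, removes $H_t$, and lowers the coefficient of $\|\w_0\|^2$. Since it holds for each realization, it may also be averaged over the earlier rounds and the sampled data.

\section{Counterexamples and an Unrestricted Bound}
\subsection{Necessity of the Rate Conditions}
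\begin{theorem}\label{thm:false}
Assumptions~\ref{as1}--\ref{as3} and $\eta=1/\epsilon$ do not imply \eqref{eq:bound}. More precisely:
\begin{enumerate}
\item Fix any $0<\xi\le\epsilon$, $\zeta_2$, $K$, $N$, $t$, data sizes, subscriptions and success probabilities with $\sum_nA_n^t<0$. Then \eqref{eq:bound} fails for some instance with an admissible $\zeta_1$.
\item It can fail with $\zeta_1=0$, so deleting $H_t$ or changing its sign does not repair it.
\item It can fail when all rates exceed one.
\end{enumerate}
\end{theorem}
\begin{proof}
In all three examples, $d=1$ and the modules start at $0$.

1) Take $l=\xi w^2/2$ for every sample and $w_0=0$. The assumptions hold on $\Omega=[-r,r]$ with $\zeta_1=\xi^2r^2$, for any $0<r\le1$. The modules stay at $0$, so $\Phi_t=0$. The right side of \eqref{eq:bound} is $L_t+H_t=c_1r^2-c_2r$, where $c_1$ and $c_2>0$ do not depend on $r$. It is negative for small $r$.

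2) Take $l=4w^2$, $w_0=1$ and $\Omega=[-1,1]$. The assumptions hold with $\epsilon=\xi=8$, $\zeta_1=0$ and $\zeta_2=1$. The modules stay at $0$, so $\Phi_t=4$. The right side of \eqref{eq:bound} is $5/2$.

3) Take $K=2$, $N=t=1$, $w_0=0$ and $l=\epsilon(w-y)^2/2$. All labels $y$ equal $1/2$ at one UE and $-1/2$ at the other. Both UEs subscribe, and all data sets have size $10^4$. A successful update moves the module to the mean label of the UEs received, so it stays in $\Omega=[-1/2,1/2]$. The assumptions hold there with $\xi=\epsilon$, $\zeta_1=\epsilon^2$ and $\zeta_2=0$. Hence
\[
A_1^p=2-\epsilon,\quad B_1^p=4\epsilon,\quad L_1=4\epsilon^2,\quad H_1\le0.04\,\epsilon .
\]
Also $\Gamma(w)=\frac\epsilon2(w^2+\frac14)$, so $\Phi_1\ge\epsilon/8$. For $\epsilon=0.01$, the first term of \eqref{eq:bound} is negative and the right side is below $0.08\,\epsilon$.
\end{proof}

Working on $\Omega=\mathbb{R}^d$ with Lipschitz gradients does not rescue the unrestricted statement. There $\nabla F$ is unbounded, so \eqref{eq:jensen} forces $\zeta_2\ge1$ and every rate is negative. For $\zeta_2\ge1$, the first two examples satisfy those assumptions on the whole line.

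The third example with $\epsilon=1$ meets all hypotheses of Theorem~\ref{thm:main}, so that theorem is not vacuous. It also shows that the original derivation needs replacing even in this range. The estimate \cite[Eq.~(27)]{source} makes the aggregation error zero, although it has magnitude $1/2$ whenever exactly one gradient arrives. The estimate \cite[Eq.~(31)]{source} would give $1/8\le1/50$.

\subsection{Convergence for Arbitrary Constants}
A guarantee without rate conditions follows from the classical contraction property of a gradient step. The recursion below has the form used for strongly convex losses in \cite{HRS}, with gradients bounded only at the optimum as in \cite{Nguyen}.

\begin{theorem}\label{thm:all}
Let Assumptions~\ref{as1}--\ref{as3} hold, with $\eta=1/\epsilon$ and $\kappa=1-\xi/\epsilon$. Let $m_n$ count the rounds among $0,\ldots,t$ in which module $n$ receives a gradient. For every channel realization, with $0^0=1$,
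\begin{equation}\label{eq:all}
\begin{aligned}
&\Gamma(\dw_n^{t+1}+\w_0)\\
&\quad\le\frac\epsilon2\Big(\kappa^{m_n}\|\dw_n^0-\w^*\|+\frac{2\sqrt{\zeta_1}}{\xi}+\|\w_0\|\Big)^2 .
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
Put $R=\sqrt{\zeta_1}/\xi$. Since $\nabla F(\w^*)=0$, every sample gradient at $\w^*$ has norm at most $\xi R$. A successful round applies $T(\w)=\w-\nabla f(\w)/\epsilon$, where $f$ is a convex combination of sample risks. By Assumption~\ref{as2}, the Jacobian of $T$ is symmetric with spectrum in $[0,\kappa]$, so $T$ is $\kappa$-Lipschitz on $\Omega$. Moreover, $\|T(\w^*)-\w^*\|\le(1-\kappa)R$. Hence
\[
\|T(\w)-\w^*\|-R\le\kappa\,(\|\w-\w^*\|-R).
\]
The other rounds leave the module fixed, so
\[
\|\dw_n^{t+1}-\w^*\|\le\kappa^{m_n}\|\dw_n^0-\w^*\|+R .
\]
Strong convexity gives $\|\w^*-\w_{k,t}^*\|\le\|\nabla F_k(\w^*)\|/\xi\le R$. Assumption~\ref{as2} gives $F_k(\w)-F_k(\w_{k,t}^*)\le\frac\epsilon2\|\w-\w_{k,t}^*\|^2$. The triangle inequality now yields \eqref{eq:all}.
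\end{proof}

Averaging \eqref{eq:all} over the modules and channels bounds $\Phi_t$. Model switching and transmission failures enter through $m_n$, and the bound approaches a fixed level geometrically in $m_n$. The second example of Theorem~\ref{thm:false} attains equality.

\section{Conclusion}
For rates that are at most one and have a nonnegative sum, the risk gap bound of \cite{source} follows from a uniform gradient bound and a one-round estimate. Without either condition it can fail, and Theorem~\ref{thm:all} can be used in its place. We have not classified the individual cases with a rate above one in which \eqref{eq:bound} still holds.

\appendices
\section{Proof of Theorem 1}
Put $a=1-2\zeta_2-\epsilon/2$. By \eqref{eq:A}, $A_n^t\le2\xi a/\epsilon$ for every $n$. Since $\sum_nA_n^t\ge0$, we have $a\ge0$ and hence $\zeta_2<1$.

As $\nabla F$ is a convex combination of sample gradients, Assumption~\ref{as3} gives, on $\Omega$,
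\begin{equation}\label{eq:jensen}
\|\nabla F\|^2\le\zeta_1+\zeta_2\|\nabla F\|^2 .
\end{equation}
Thus $\|\nabla F\|\le M:=\sqrt{\zeta_1/(1-\zeta_2)}$, and in turn $\|\nabla l\|^2\le\zeta_1+\zeta_2M^2=M^2$. So $\Gamma$ is $M$-Lipschitz on $\Omega$, and the step in \eqref{eq:update} has length at most $M/\epsilon$.

For $\w\in\Omega$ and $s=\|\w-\w_{k,t}^*\|$, strong convexity gives
\begin{equation}\label{eq:gap}
F_k(\w)-F_k(\w_{k,t}^*)\le Ms-\frac\xi2s^2\le\frac{M^2}{2\xi}.
\end{equation}
Hence $0\le\Gamma\le M^2/(2\xi)$, and $A_n^t\Gamma\le aM^2/\epsilon$ on $\Omega$. With $\uu=\dw_n^t$ and $\vv=\dw_n^{t+1}+\w_0$, it follows that
\begin{equation}\label{eq:chain}
\begin{aligned}
\Gamma(\vv)-\Gamma(\uu)+A_n^t\Gamma(\uu)
&\le M\Big(\frac M\epsilon+\|\w_0\|\Big)+\frac{aM^2}{\epsilon}\\
&=\frac{2\zeta_1}{\epsilon}+M\|\w_0\|-\frac{M^2}{2}\\
&\le\frac{2\zeta_1}{\epsilon}+\frac{\|\w_0\|^2}{2},
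\end{aligned}
\end{equation}
where the equality uses $1+a=2(1-\zeta_2)-\epsilon/2$. This is \eqref{eq:strong}.

If all $A_n^p\le1$, every summand of \eqref{eq:L} is nonnegative, so $L_t\ge\sum_nB_n^t\ge2\zeta_1/\epsilon$. Also $H_t\ge0$ and $(\epsilon+2)/4\ge1/2$. Averaging \eqref{eq:strong} over $n$ and the channels gives \eqref{eq:bound}. \hfill$\square$

\section{The Other Order of Sum and Product}
Read literally, \cite[Eq.~(6)]{source} has
\[
L_t'=\sum_{q=0}^t\prod_{p=q+1}^t\Big[\sum_{n=1}^N(1-A_n^p)B_n^q\Big]
\]
in place of $L_t$, and its term $q=t$ is the empty product $1$. This version is also false without restrictions, since the second example of Theorem~\ref{thm:false} would give $4\le7/2$.

It does hold for every $t\ge1$ under the two conditions of Theorem~\ref{thm:main}, when Assumption~\ref{as1} is also read literally. Indeed, \eqref{eq:gap} then holds with $\epsilon$ in place of $M$, so $A_n^t\Gamma(\vv)\le a\epsilon\le\epsilon-\epsilon^2/2<1$. Since $a\ge0$, \eqref{eq:chain} remains true with $0$ in place of $A_n^t$. Therefore
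\begin{align*}
\Gamma(\vv)&=A_n^t\Gamma(\vv)+(1-A_n^t)\Gamma(\vv)\\
&\le1+(1-A_n^t)\Big[\Gamma(\uu)+B_n^{t-1}+\frac{\|\w_0\|^2}{2}\Big].
\end{align*}
Average over $n$ and the channels. The claim follows from $\frac1N\sum_n(1-A_n^t)\le1$ and $L_t'\ge1+\sum_n(1-A_n^t)B_n^{t-1}$.

\end{document}
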